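# A Square Law for Proving That a Representation Is Fair

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair representation is meant to stop every later decision from discriminating. McNamara, Ong and Williamson proposed that a data producer build such a representation and report its guarantees to a regulator. Their guarantees are population quantities. We determine how much of them can be proved to a regulator who holds $n$ records per group and does not trust the producer. Up to any fixed accuracy, the best provable bound on statistical parity is the expected parity of the representation on a random sample of size $\Theta(n^2)$. This holds for every data distribution and every representation that is discrete or has a conditional density. No interactive protocol does better, and a single message consisting of data records attains the bound. It follows that a provably fair representation carries at most about $2\log_2 n$ bits about a typical individual. On $[0,1]^D$, proving parity $\varepsilon$ raises the reconstruction error by $\Theta((n\varepsilon^2)^{-2/D})$ in the worst case. For disparate impact the quadratic gain disappears, and we find the optimal rate there too.

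## 1 Introduction

Lenders, employers and courts often make decisions from data that someone else has prepared. If the prepared data reveal little about a sensitive variable such as race or gender, then no decision based on them can favour one group by much. A regulator can then approve the data once, without inspecting each model trained on them.

McNamara, Ong and Williamson [16] turned this idea into a governance model. A *data producer* maps the input $X$ to a cleaned variable $X_f$, a *data user* makes decisions from $X_f$, and a *data regulator* oversees the process. They give tight bounds on the statistical parity and disparate impact of all such decisions. They also bound individual unfairness, lost utility and the cost of mistrust in terms of the distance from $X$ to $X_f$. Finite samples are left to future work.

In their model only the user is mistrusted. Yet the producer also gains from approval, and could select or invent the data on which it reports. We therefore give the regulator a small sample of its own and ask what the producer can prove.

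Let $U_m$ be the expected worst-case parity of the representation when each group is replaced by $m$ random members. With $n$ records per group, the plug-in estimate certifies about $U_n$. We show the following.

1. **Lower bound.** No protocol certifies appreciably less than $U_{O(n^2)}$, even if the producer knows the distribution exactly.
2. **Matching protocol.** For $m\ge n$ and fixed $\alpha>0$, one message certifies $(1+\alpha)U_m+O(\sqrt m/n)$. The constant does not depend on the representation, the distribution or the dimension. The term $\sqrt m/n$ is optimal.
3. **Individual fairness and utility.** A provably fair representation must move most individuals at least as far as the radius of a ball of probability about $n^{-2}$. This limits every reconstruction guarantee in [16].
4. **Disparate impact.** The regulator can resolve about $n^2$ regions of the input space for statistical parity, but only about $n/\log n$ for disparate impact.

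The second item is the main contribution. Section 2 reviews earlier work and Section 3 states the results. Section 4 describes the protocol, Section 5 concludes, and Section 6 contains the proofs.

## 2 Background

Early fair representations were assessed by training a classifier to recover the sensitive variable [4, 21]. As [16] stresses, the failure of one classifier says little about the others. Later work bounds parity through mutual information [6], and Luo, Hoag and Thomas [14] add high-confidence guarantees to that approach.

Two papers are closest to our question. Gitiaux and Rangwala [5] relate auditing to the $\chi^2$-mutual information $I_{\chi^2}$ between input and representation. They show that unbounded $I_{\chi^2}$ rules out uniform guarantees, and that a plug-in auditor has error $O(\sqrt{I_{\chi^2}/n})$. FARE [10] gives distribution-free certificates for encoders with finitely many cells, using a confidence interval in each cell. For $k$ equally likely cells, both guarantees need at least of order $k$ records. Hore and Barber [9] give related distribution-free bounds on total variation after convolution.

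Square-root savings are familiar in distribution testing. A claimed distribution on $k$ points can be checked with $\Theta(\sqrt k/\varepsilon^2)$ samples [17], and instance-optimal versions are known [20]. Chiesa and Gur [2] use such tests to verify an untrusted prover, and Herman and Rothblum [8] give protocols with efficient provers. For deterministic discrete representations, a quadratic saving already follows from these ideas. For randomized representations they can be arbitrarily wasteful, since noise enlarges the output space without making fairness harder to prove. To our knowledge, no earlier result gives matching bounds for each randomized representation.

We borrow several tools.

- Theorem 1 uses the resampling argument of Barber [1] and Lee and Barber [13], who find an $n^2$ threshold for support size in regression. McAllester and Stratos [15] use a related birthday argument.
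- The protocol reweights outputs in the spirit of flattening [3]. It uses a split-sample inner product [18] and a maximum over batches [12].
- Lemma 9 is a relative of classical estimates of absolute moments by truncated moments [11].
- The estimates of $U_m$ behind Theorem 5 are standard in channel resolvability [7], and the first perturbation in Lemma 11 is Paninski's [17].

## 3 Theoretical guarantees that a regulator can check

Let $S\in\{0,1\}$ be the sensitive variable. Write $P_s$ for the law of $X$ given $S=s$, and $P=(P_0,P_1)$. All spaces are standard Borel. We write $P_sg$ for the mean of $g$ under $P_s$.

A *representation* is a Markov kernel $K$ that produces $X_f$ from $X$. This includes the deterministic maps of [16]. We say that $K$ *has a density* if it is given by a jointly measurable $K(z|x)$ with respect to a $\sigma$-finite measure $dz$. Examples are all representations with countably many outputs, and any encoder followed by Gaussian noise. In that case $q_s(z)=P_sK(z|\cdot)$ is the output density in group $s$.

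**Definition 1 (Worst-case unfairness).** For a binary decision made from $X_f$, let $r_s$ be its acceptance rate in group $s$. Taking suprema over decisions and over $s$, let
$$SP(K,P):=\sup\,(r_s-r_{1-s}),\qquad DI(K,P):=\sup_{r_s>0}\,(1-r_{1-s}/r_s).$$

These are the quantities evaluated by the tight bounds of [16]. When $K$ has a density, $SP(K,P)=\frac12\int|q_0-q_1|\,dz$.

**Definition 2 (Certificate).** The representation $K$ is public. The regulator privately draws $n$ independent records from each group, exchanges any messages with the producer, and outputs $\hat\varepsilon\in[0,1]$. The protocol is *$\delta$-sound* if, for every $P$ and every producer strategy,
$$p(\hat\varepsilon\ge SP(K,P))\ge1-\delta .$$
Let $\varepsilon^*_{n,\delta}(K,P)$ be the infimum of $\mathbb E\hat\varepsilon$ under $P$, over all $\delta$-sound protocols and all producer strategies.

**Definition 3 (Sample parity).** Let $\hat P^m$ be the pair of empirical distributions of $m$ independent records from each group. The sample parity is
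$$U_m:=\mathbb E\,SP(K,\hat P^m).$$

Jensen's inequality gives $U_m\ge SP(K,P)$. By McDiarmid's inequality, $SP(K,\hat P^n)+\sqrt{\ln(1/\delta)/n}$, capped at 1, is therefore a $\delta$-sound certificate. We call it the plug-in certificate.

### 3.1 Guaranteeing statistical parity

**Theorem 1 (Lower bound for every protocol).** For all $K$, $P$, $n$, $m$ and $\delta$,
$$\varepsilon^*_{n,\delta}(K,P)\ \ge\ U_m-\delta-\frac{n^2}{m}.$$

For example, if $f$ is deterministic and $f(X)$ has no atoms, then $U_m=1$ for all $m$, so nothing below $1-\delta$ can be certified. The theorem also covers certificates obtained indirectly, such as through the conditional entropy bound of [16].

**Theorem 2 (Matching protocol).** Suppose $K$ has a density. Let $m\ge n$, $\alpha\in(0,1]$ and $\delta\in(0,\frac12]$. There is a $\delta$-sound protocol whose only message is a list of
$$N=O\big(m\alpha^{-3}\log(2m/\alpha)\big)$$
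records per group. For every $P$, if these records are independent draws from $P_0$ and $P_1$, then
$$\mathbb E\hat\varepsilon\ \le\ (1+\alpha)U_m+C_\delta\frac{\sqrt{m/\alpha}}{n},$$
where $C_\delta=O(\log^{3/2}(1/\delta))$ depends only on $\delta$.

The honest producer needs only held-out data, and soundness holds even if the list is fabricated. Together the two theorems give the square law.

**Corollary 3 (Square law).** For each $\gamma\in(0,\frac12]$ there is $c>0$ such that, for all $K$ with a density, all $P$ and all $n\ge1/c$,
$$U_{\lceil n^2/\gamma\rceil}-2\gamma\ \le\ \varepsilon^*_{n,\gamma}(K,P)\ \le\ U_{\lfloor cn^2\rfloor}+2\gamma .$$

**Theorem 4 (The additive term is optimal).** If $3000n\le m\le n^2$, there are a discrete $K$ and a $P$ with
$$\varepsilon^*_{n,1/10}(K,P)\ \ge\ 2U_m+\frac{\sqrt m}{1600\,n}.$$

The producer's sample size is also nearly optimal. Let $K$ be the identity on $k$ points, so that $U_m\le SP+\sqrt{k/m}$, and take $m=\lceil k/\gamma^2\rceil$. A $\gamma$-sound certificate with mean at most $U_m+\gamma$ for all $P$ estimates total variation to within $O(\gamma)$. For small constant $\gamma$, this requires $\Omega(k/\log k)$ samples [19]. So the two parties need $\Omega(m/\log m)$ records between them, and a regulator working alone cannot match Theorem 2.

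For exactly fair representations, the square law can be read in bits.

**Theorem 5 (Information in a provably fair representation).** Suppose $K$ has a density and $q_0=q_1$. For $\Lambda\ge1$ let
$$\beta(\Lambda):=\max_s\,p\big(K(X_f|X)>\Lambda\, q_0(X_f)\mid S=s\big).$$
Then, for $\delta\in(0,\frac12]$ and a constant $C'_\delta$ depending only on $\delta$,
$$\beta(\Lambda)-\delta-\frac{3n}{\sqrt\Lambda}\ \le\ \varepsilon^*_{n,\delta}(K,P)\ \le\ 4\beta(\Lambda)+C'_\delta\Big(\frac{\Lambda}{n^2}\Big)^{1/4}.$$

Here $\beta(\Lambda)$ is the chance that the output carries more than $\log_2\Lambda$ bits about the individual. The threshold for provability is therefore $2\log_2n$ bits.

As an example, let $X$ be standard Gaussian in $\mathbb R^D$ in both groups, and add Gaussian noise of fixed variance $\sigma^2$. Put $\rho=1+\sigma^{-2}$. By the law of large numbers, the log-likelihood ratio is $\frac D2\ln\rho+o(D)$ with high probability. Hence fairness becomes provable at $n=\rho^{D/4+o(D)}$. The plug-in certificate needs $\rho^{D/2+o(D)}$ records, and the bound of [5] needs of order $I_{\chi^2}=\rho^D-1$.

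### 3.2 Guaranteeing individual fairness and target task utility

Now let $X_f$ lie in the same metric space as $X$. The individual fairness guarantee of [16] is twice the large reconstruction error rate $p(d(X,X_f)>r)$. Its guarantees for utility and the cost of mistrust are proportional to $\mathbb E\,d(X,X_f)$, which is the integral of that rate over $r$. The next result limits all three.

**Theorem 6 (Lower bound on reconstruction error).** Let $\omega(r):=\max_s\sup_zP_s(d(X,z)\le r)$. Every representation satisfies
$$p(d(X,X_f)>r)\ \ge\ 1-\varepsilon^*_{n,\delta}(K,P)-\delta-3n\sqrt{\omega(r)}.$$

Suppose $X$ consists of $D$ uniform bits in each group and $\varepsilon^*_{n,0.1}\le0.1$. By Hoeffding's inequality, with probability at least $0.7$ the representation changes more than $D/2-\sqrt{D\ln(30n)}$ bits. A constant output changes $D/2$ bits on average. This happens although the raw data are already perfectly fair. The theorem limits guarantees based on reconstruction, and a particular target may still be predicted well.

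### 3.3 The cost of proof for parity and for disparate impact

**Definition 4 (Cost of proof).** Parity $\varepsilon$ is *provable* for $(K,P)$ if some $\frac1{10}$-sound protocol and some producer give $p(\hat\varepsilon\le\varepsilon)\ge\frac23$ under $P$.

Let $X$ and $X_f$ lie in $[0,1]^D$. Take the infimum of $\mathbb E\|X-X_f\|_2$ over representations for which parity $\varepsilon$ is provable, and subtract its infimum over representations with $SP=0$. The cost of proof $\Pi_{SP}(n,\varepsilon)$ is the supremum of this difference over laws of $(X,S)$. Provability of disparate impact and $\Pi_{DI}$ are defined in the same way, with soundness required for $DI$.

**Theorem 7 (Tight bounds on the cost of proof).** For $\varepsilon\le\frac16$ and $n\varepsilon^2\ge2$, with constants depending only on $D$,
$$\Pi_{SP}=\Theta\big((n\varepsilon^2)^{-2/D}\big),\qquad \Pi_{DI}=\Theta\Big(\Big(\frac{n\varepsilon^2}{\ln(n\varepsilon^2)}\Big)^{-1/D}\Big).$$

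The two group fairness guarantees of [16] are both tight in the population, but they differ sharply in what they cost to prove. A violation of disparate impact can hide in a single cell, whereas a violation of parity must be spread over many.

## 4 Practical approach

We now describe the protocol of Theorem 2. It splits each density $K(\cdot|x)$ at a cap $L(z)$. Mass above the cap is treated as if it revealed the group. Mass below the cap is compared across groups by an inner product, which draws on order $n^2$ pairs of the regulator's records. The producer's data serve only to choose the cap, so false data can weaken the certificate but cannot invalidate it.

### 4.1 Choosing the cap

Put $\eta=\alpha/8$ and $M=16m/\eta$. For a fixed output $z$, define
$$g_L(x):=\min\{K(z|x)/L,\,1\}\quad(L>0),\qquad g_0(x):=\mathbf 1(K(z|x)>0).$$
For a pair of distributions $Q=(Q_0,Q_1)$, let
$$a_Q(L):=Q_0g_L-Q_1g_L,\qquad b_Q(L):=Q_0g_L^2+Q_1g_L^2 .$$
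Both functions are continuous on $[0,\infty)$.

Let $\hat Q$ be the pair of empirical distributions of the producer's records. The cap $L(z)$ is the least $L\ge0$ such that
$$|a_{\hat Q}(L)|\le1/M\quad\text{and}\quad b_{\hat Q}(L)\le7/M. \tag{1}$$
Write $\hat q(z)=\hat Q_0K(z|\cdot)+\hat Q_1K(z|\cdot)$. The value $L=M\hat q(z)$ satisfies (1), so the cap exists. It is measurable in $z$ by continuity in $L$. With $t(z):=L(z)/M$ we have
$$t\le\hat q,\qquad \tau:=\int t\,dz\le2 .$$

### 4.2 Computing the certificate

Give each input $x$ a feature vector in the Hilbert space $L^2(t\,dz)$ and an overflow in $[0,1]$:
$$\phi_x(z):=M\,g_{L(z)}(x),\qquad h(x):=\int\big(K(z|x)-L(z)\big)_+\,dz .$$
Then
$$t(z)\phi_x(z)=\min\{K(z|x),L(z)\},\qquad 0\le\phi_x\le M,\qquad \|\phi_x\|^2\le M. \tag{2}$$

Let $J=\lceil1200\ln(2/\delta)\rceil$ and $\ell=\lfloor n/(2J)\rfloor$. If $\ell=0$, the regulator outputs 1. Otherwise it uses its own records $X_{s,i}$ as follows.

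1. Average the vectors $\phi_{X_{0,i}}-\phi_{X_{1,i}}$ over $2J$ disjoint blocks of $\ell$ indices, obtaining $v_1,\dots,v_{2J}$.
2. Compute $T:=\max\{0,\langle v_1,v_2\rangle,\dots,\langle v_{2J-1},v_{2J}\rangle\}$ and $\hat h:=\frac1n\sum_{s,i}h(X_{s,i})$.
3. Output
$$\hat\varepsilon:=\min\Big\{1,\ \tfrac12\Big[\hat h+\sqrt{\ln(2/\delta)/n}+\sqrt\tau\,\big(\sqrt T+\sqrt{8M}/\ell\big)\Big]\Big\}. \tag{3}$$

Our analysis treats the integrals as exact. Each is the mean of a quantity in $[0,M]$ under some $K(\cdot|x)$ or under $\hat q/2$. If $K$ can be sampled and evaluated, they can be approximated by Monte Carlo with a number of draws independent of the dimension. We have not optimized the constants, which are too large for direct use, and we report no experiments.

## 5 Conclusion and future work

With the help of an untrusted producer, a regulator's $n$ records prove what the plug-in certificate proves with about $n^2$ records, and no more. This gives the finite-sample reach of the parity guarantee in [16] for each representation, and it puts a floor under the reconstruction errors on which the other guarantees rest. Disparate impact admits no quadratic gain in general.

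Two questions remain open. We do not know whether the factor $1+\alpha$ in Theorem 2 can be replaced by 1 while keeping an additive term $O(\sqrt m/n)$. For disparate impact we have found the worst-case rate, but no characterization for individual representations.

## 6 Proofs of theoretical guarantees

### Proof of Theorem 1

We may assume $m\ge n^2$. Fix a $\delta$-sound protocol and a producer strategy, which may depend on $P$. Draw $\hat P^m$, and run the protocol with the same strategy but with $\hat P^m$ as the true distribution. By soundness, the expected output is at least $U_m-\delta$.

In this experiment the regulator draws $n$ uniform indices from $\{1,\dots,m\}$ for each group. An index repeats within a group with probability at most $2\binom n2/m\le n^2/m$. Given that none repeats, and averaging over $\hat P^m$, the regulator's records are independent draws from $P_0$ and $P_1$. So the expected output is at most $\mathbb E_P\hat\varepsilon+n^2/m$. ∎

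### Three lemmas for Theorem 2

The first lemma gives soundness without any knowledge of the variance.

**Lemma 8.** Let $\zeta$ be a random vector in a separable Hilbert space, with mean $u$, covariance $\Sigma$ and $\|\zeta-u\|\le R$, where $R>0$. Let $v,v'$ be independent averages of $\ell$ independent copies of $\zeta$. Then $\langle v,v'\rangle$ has mean $\|u\|^2$ and variance
$$\sigma^2=2\langle\Sigma u,u\rangle/\ell+\operatorname{tr}(\Sigma^2)/\ell^2 .$$
Moreover, with probability at least $1/1200$,
$$\|u\|\le\sqrt{\langle v,v'\rangle_+}+R/\ell .$$

*Proof.* Write $v=u+\bar y$ and $v'=u+\bar y'$. Then
$$\Delta:=\langle v,v'\rangle-\|u\|^2=\langle u,\bar y\rangle+\langle u,\bar y'\rangle+\langle\bar y,\bar y'\rangle .$$
The three terms are centred and uncorrelated, which gives the mean and variance.

For the last claim we may assume $\|u\|>R/\ell$. Put $\theta=R\|u\|/\ell\ge R^2/\ell^2$. Since $\|u\|^2-\theta\ge(\|u\|-R/\ell)^2$, it suffices to show $p(\Delta\ge-\theta)\ge1/1200$. If $\sigma\le\theta$, Cantelli's inequality gives probability at least $\frac12$. So suppose $\sigma>\theta$.

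Let $y,y'$ be independent copies of $\zeta-u$. For any bounded linear map $B$ into a Hilbert space, expanding the fourth power gives
$$\mathbb E\|B\bar y\|^4\le3(\mathbb E\|By\|^2)^2/\ell^2+\mathbb E\|By\|^4/\ell^3. \tag{4}$$
As $\langle\Sigma u,u\rangle/\ell\le\sigma^2/2$, this yields
$$\mathbb E\langle u,\bar y\rangle^4\le\tfrac34\sigma^4+\tfrac12\theta^2\sigma^2\le\tfrac54\sigma^4 .$$

Put $H=\sqrt{\operatorname{tr}\Sigma^2}\le\ell\sigma$. We have $\mathbb E\langle\Sigma y,y\rangle=\mathbb E\langle y,y'\rangle^2=H^2$ and $\langle\Sigma y,y\rangle\le HR^2$. Hence $\mathbb E\langle\Sigma y,y\rangle^2\le H^3R^2$ and $\mathbb E\langle y,y'\rangle^4\le H^2R^4$. Applying (4) first to $\bar y$ and then to $\bar y'$,
$$\mathbb E\langle\bar y,\bar y'\rangle^4\le\frac{3\,\mathbb E\langle\Sigma\bar y',\bar y'\rangle^2}{\ell^2}+\frac{\mathbb E\langle y,\bar y'\rangle^4}{\ell^3}\le\frac{9H^4}{\ell^4}+\frac{6H^3R^2}{\ell^5}+\frac{H^2R^4}{\ell^6}\le16\sigma^4 .$$

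Minkowski's inequality now gives $\mathbb E\Delta^4\le(2+2(5/4)^{1/4})^4\sigma^4\le300\sigma^4$. By Hölder's inequality, $\mathbb E|\Delta|\ge\sigma^3/\sqrt{\mathbb E\Delta^4}\ge\sigma/\sqrt{300}$. Finally,
$$\tfrac12\mathbb E|\Delta|=\mathbb E\Delta_+\le\sigma\sqrt{p(\Delta>0)},$$
so $p(\Delta>0)\ge1/1200$. ∎

The second lemma concerns a single output $z$. It shows that the sample parity already accounts for both the overflow and the variance below the cap.

**Lemma 9.** Let $\xi_0,\xi_1\ge0$ be integrable random variables, and put $q=\mathbb E\xi_0+\mathbb E\xi_1$. Let $W$ be the average of $m$ copies of $\xi_0$ minus the average of $m$ copies of $\xi_1$, all independent. For $L\ge0$, define $W_L$ in the same way after capping each copy at $L$. Put
$$A=\mathbb E|W|,\quad A_L=\mathbb E|W_L|,\quad h_L=\sum_s\mathbb E(\xi_s-L)_+,\quad \pi=m\sum_sp(\xi_s>L).$$
Then

(a) $(1-2\pi)(A_L+h_L)\le A+2\pi q/m$;

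(b) $\sum_s\mathbb E\min\{\xi_s,L\}^2\le12mA_L^2+4LA_L+q^2$.

*Proof.* (a) Write $W=\sum_{i\le2m}Y_i$ and $W_L=\sum_{i\le 2m}Y_i^L$, where the summands include their signs and the factor $1/m$. Put $e_i=|Y_i|-|Y_i^L|$ and $W_{-i}=W_L-Y_i^L$. Then $\sum_i\mathbb Ee_i=h_L$ and $\sum_ip(e_i>0)=\pi$. Consider
$$G=|W_L|+\sum_ie_i-|W|.$$

- If every $e_i$ is zero, then $G=0$.
- If only $e_i$ is positive, then $|W_L|\le|Y_i^L|+|W_{-i}|$ and $|W|\ge|Y_i|-|W_{-i}|$, so $G\le2|W_{-i}|$.
- If two or more are positive, we use $|W|\ge|W_L|-\sum_ie_i$, so $G\le2\sum_ie_i$.

In every case
$$G\le2\sum_i\mathbf 1(e_i>0)\,|W_{-i}|+2\sum_{i\ne j}e_i\,\mathbf 1(e_j>0).$$
The two factors in each product are independent, and $\mathbb E|W_{-i}|\le A_L+q/m$. Taking expectations gives $A_L+h_L-A\le2\pi(A_L+q/m)+2\pi h_L$.

(b) Let $V=W_L-\mathbb EW_L$ and $\nu^2=\mathbb EV^2$. The centred summands are bounded by $L/m$, so $\mathbb EV^4\le3\nu^4+(L/m)^2\nu^2$. Also $\mathbb E|V|\le2A_L$. Hölder's inequality $\nu^3\le\mathbb E|V|\sqrt{\mathbb EV^4}$ then gives
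$$\nu^2\le2A_L(\sqrt3\,\nu+L/m)\le\tfrac12\nu^2+6A_L^2+2A_LL/m .$$
So $m\nu^2\le12mA_L^2+4LA_L$. The left side of (b) is at most $m\nu^2+q^2$. ∎

The third lemma shows that an honest list yields a cap that suits the population.

**Lemma 10.** Suppose the producer draws $N=\lceil CM\eta^{-2}\ln M\rceil$ independent records from each group, where $C$ is a large absolute constant. For each $z$ there is an event $B_z$ with the following properties.

(a) Its probability is at most $M^{-2}$, even conditionally on the value of any one record.

(b) Outside $B_z$, the cap $L=L(z)$ satisfies
$$b_P(L)\le8/M,\qquad |a_{\hat Q}(L)-a_P(L)|\le\eta/M,\qquad |b_{\hat Q}(L)-b_P(L)|\le\eta/M .$$

*Proof.* Let $L_0$ be the least $L\ge0$ with $b_P(L)\le8/M$, and put $w=\eta/(8M)$. The function $L\mapsto\sum_sP_sg_L$ is continuous and nonincreasing, is at most 2, and tends to 0. Set $g_\infty=0$. Choose $L_0<L_1<\dots<L_k=\infty$ with $k=O(1/w)=O(M^2)$, so that this function drops by at most $w$ between consecutive points.

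Let $B_z$ be the event that $|\hat Q_sg_{L_j}^e-P_sg_{L_j}^e|>w$ for some $s$, some $j$ and some exponent $e\in\{1,2\}$. Each $g_{L_j}^e$ takes values in $[0,1]$ and has variance at most $8/M$. One record contributes at most $1\le Nw/2$ to the centred sum. Conditionally on that record, Bernstein's inequality bounds the probability of each deviation by $2\exp(-cN\eta^2/M)$, for an absolute $c>0$. A union bound gives (a).

Suppose $B_z$ does not occur. If $0\le L<L_0$, then $b_P(L_0)=8/M$ by continuity, and
$$b_{\hat Q}(L)\ge b_{\hat Q}(L_0)\ge8/M-2w>7/M.$$
Hence $L(z)\ge L_0$, which gives the first inequality in (b).

For $L\in[L_j,L_{j+1}]$, the function $g_L^e$ lies between $g_{L_{j+1}}^e$ and $g_{L_j}^e$, whose $P_s$-means differ by at most $2w$. So $|\hat Q_sg_L^e-P_sg_L^e|\le3w$. Summing over $s$ gives the other two inequalities. ∎

### Proof of Theorem 2

If $\ell=0$, the output 1 is sound. It meets the stated bound once $C_\delta\ge\sqrt{2J}$, because $m\ge n$. So assume $\ell\ge1$, which implies $\ell\ge n/(4J)$.

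**Soundness.** Fix any message and any $P$. Let $u$ and $\Sigma$ be the mean and covariance of $\zeta=\phi_{X_{0,1}}-\phi_{X_{1,1}}$. Thus $u(z)=Ma_P(L(z))$. Splitting each density at the cap and using (2),
$$2\,SP(K,P)\le P_0h+P_1h+\int t\,|u|\,dz\le P_0h+P_1h+\sqrt\tau\,\|u\| .$$

By Hoeffding's inequality, $P_0h+P_1h\le\hat h+\sqrt{\ln(2/\delta)/n}$ except with probability $\delta/2$. The features are nonnegative, so $\|\zeta\|^2\le2M$, and Lemma 8 applies with $R=\sqrt{8M}$. The $J$ pairs of blocks are independent. Hence $\|u\|\le\sqrt T+\sqrt{8M}/\ell$ except with probability $(1-1/1200)^J\le\delta/2$. Comparing with (3) proves soundness.

**Reduction to one output.** Now let the producer be honest, with $N$ as in Lemma 10. Let $\sigma^2$ be the variance in Lemma 8, which depends on the message. Given the message, the mean of $T$ is at most $\|u\|^2+\sqrt J\sigma$.

For each $z$, use the notation of Lemma 9 with $\xi_s=K(z|X)$, $X\sim P_s$, and evaluate $A_L$ and $h_L$ at $L=L(z)$. Then $q=q_0+q_1$, and
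$$\int q\,dz=2,\qquad\int A\,dz=2U_m,\qquad\int h_L\,dz=P_0h+P_1h .$$
Using $\sqrt{\tau T}\le(\tau+T)/2$ and $\tau\le 2$ in (3), we obtain
$$2\,\mathbb E\hat\varepsilon\le\int\mathbb EF(z)\,dz+\frac{\sqrt J}{2}\,\mathbb E\sigma+\sqrt{\frac{\ln(2/\delta)}{n}}+\frac{4\sqrt M}{\ell}, \tag{5}$$
where
$$F(z):=h_L+\tfrac12t(z)\big(1+u(z)^2\big).$$

**The main term.** Fix $z$ with $q(z)<\infty$, and suppose $B_z$ does not occur. We claim that
$$t\le\frac{A_L}{1-\eta}+\frac q{\sqrt M}. \tag{6}$$
This is clear if $L=0$. Otherwise, by minimality and continuity, one of the constraints in (1) holds with equality.

- If it is the first, then $A_L\ge|\mathbb EW_L|=L|a_P(L)|\ge(1-\eta)t$.
- If it is the second, then $b_P(L)\ge6/M$, so the left side of Lemma 9(b) is at least $6Mt^2$. Since $12m\le M$, that lemma gives $6t^2\le A_L^2+4tA_L+q^2/M$. This forces $t\le\max\{A_L,q/\sqrt M\}$.

This proves (6).

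Next, $g_L=1$ wherever $K(z|x)>L$, so $2\pi\le2m\,b_P(L)\le16m/M=\eta$. Also $|u|\le1+\eta$, so $(1+u^2)/2\le1+2\eta$. Combining (6) with Lemma 9(a),
$$F\le\frac{1+2\eta}{(1-\eta)^2}\Big(A+\frac{\eta q}m\Big)+\frac{2q}{\sqrt M}\le(1+\alpha)A+\frac{6q}{\sqrt M}.$$
The last step uses $(1+2\eta)/(1-\eta)^2\le1+8\eta$ for $\eta\le\frac18$, and $\eta/m=16/M\le2/\sqrt M$.

On $B_z$ we use the crude bounds $h_L\le q$, $t\le\hat q$ and $tu^2\le Mt|u|\le Mq$. Each term of $\hat q$ depends on one record, so Lemma 10(a) gives $\mathbb E[\hat q\,\mathbf 1(B_z)]\le q/M^2$. Hence $\mathbb E[F\,\mathbf 1(B_z)]\le q/M$. Integrating over $z$,
$$\int\mathbb EF\,dz\le2(1+\alpha)U_m+14/\sqrt M. \tag{7}$$

**The variance.** By (2), $t\phi_x$ is a sub-probability density bounded by $K(\cdot|x)$. For any $\psi\in L^2(t\,dz)$, the Cauchy–Schwarz inequality therefore gives
$$\langle\Sigma\psi,\psi\rangle\le\sum_s\mathbb E_{X\sim P_s}\Big(\int t\,\phi_X\,\psi\,dz\Big)^2\le\int q\,\psi^2dz. \tag{8}$$
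Taking $\psi=u$ gives $\langle\Sigma u,u\rangle\le\int qu^2dz$. Taking $\psi=\phi_x$ and averaging over $x$ gives
$$\operatorname{tr}\Sigma^2\le\sum_s\mathbb E_{X\sim P_s}\langle\Sigma\phi_X,\phi_X\rangle\le\int q\,M^2\,b_P(L(z))\,dz .$$

Outside $B_z$ we have $u^2\le2$ and $M^2b_P\le8M$. On $B_z$ we have $u^2\le M^2$ and $M^2b_P\le2M^2$. Thus $\mathbb E\langle\Sigma u,u\rangle\le6$ and $\mathbb E\operatorname{tr}\Sigma^2\le20M$. Since $\ell\le M$,
$$\mathbb E\sigma\le\sqrt{12/\ell+20M/\ell^2}\le6\sqrt M/\ell. \tag{9}$$

Substitute (7) and (9) into (5). As $M\ge n$, both $M^{-1/2}$ and $n^{-1/2}$ are at most $\sqrt M/n$. Therefore
$$\mathbb E\hat\varepsilon\le(1+\alpha)U_m+O\big(J^{3/2}\sqrt M/n\big),$$
and $M=128m/\alpha$. ∎

### Proof of Corollary 3

For the lower bound, apply Theorem 1 with $m=\lceil n^2/\gamma\rceil$. For the upper bound, put $c=\gamma^3/C_\gamma^2$ and apply Theorem 2 with $\alpha=\delta=\gamma$ and $m=\lfloor cn^2\rfloor\ge n$. ∎

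### A lemma for Theorems 4 and 7

**Lemma 11.** Suppose $P_0=P_1$, the input space is split into $k$ cells of equal probability, and the cell of $X$ can be guessed from $X_f$ with probability at least $0.99$. Put $x=n\varepsilon^2$.

(a) If $\varepsilon\le\frac13$, $k$ is even and $k\ge120x^2$, then parity $\varepsilon$ is not provable.

(b) If $\varepsilon\le\frac16$, $x\ge2$ and $k\ge72x/\ln x$, then disparate impact $\varepsilon$ is not provable.

*Proof.* Suppose level $\varepsilon$ is provable, and fix the protocol and the producer strategy. The event $\hat\varepsilon\le\varepsilon$ has probability at least $\frac23$ under $P$. It has probability at most $\frac1{10}$ under every distribution whose unfairness exceeds $\varepsilon$. So, under any mixture of such distributions, the law of the regulator's sample is at total variation more than $\frac12$ from its law under $P$. Their $\chi^2$-divergence then exceeds 1. We construct mixtures with $\chi^2\le1$.

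Let $\kappa_{ij}$ be the probability of guessing cell $j$ when $X$ lies in cell $i$. The off-diagonal entries sum to at most $0.01k$.

(a) Put $\theta=3\varepsilon$. Pair the cells and, independently for each pair, give its two cells opposite random signs $\sigma_i$. Multiply $P_0$ by $1+\theta\sigma_i$ on cell $i$. The decision that accepts when the guessed cell has a positive sign has parity
$$\frac\theta{2k}\sum_{i,j}\sigma_i\sigma_j\kappa_{ij}\ge0.49\,\theta>\varepsilon .$$
With $\sigma'$ an independent copy of $\sigma$,
$$1+\chi^2=\mathbb E\big(1+\theta^2\langle\sigma,\sigma'\rangle/k\big)^n\le\cosh(2n\theta^2/k)^{k/2}\le e^{81x^2/k}\le2 .$$

(b) Put $\theta=6\varepsilon$. At least $k/2$ cells $i$ satisfy both $\kappa_{ii}\ge\frac12$ and $\sum_{j\ne i}\kappa_{ji}\le\frac12$. Choose one of them uniformly, and multiply $P_1$ by $1+\theta(\mathbf 1_{\text{cell }i}-1/k)$. Consider the decision that accepts when the guess is $i$. Since $k\ge4$, its acceptance rates satisfy
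$$\frac{r_1}{r_0}=1+\theta\Big(\frac{\kappa_{ii}}{\sum_j\kappa_{ji}}-\frac1k\Big)\ge1+\frac\theta4 .$$
So $DI\ge\theta/5>\varepsilon$. With $i'$ an independent copy of $i$,
$$1+\chi^2=\mathbb E\Big(1+\theta^2\Big(\frac{\mathbf 1(i=i')}k-\frac1{k^2}\Big)\Big)^n\le1+\frac2k\,e^{36x/k}\le1+\frac{2\sqrt x}k\le2 .\qquad∎$$

### Proof of Theorem 4

Since $m\ge3000n$, there is $\lambda\in[\frac1{80},\frac1{40}]$ for which $k=\lambda^4m^2/n^2$ is a positive even integer. Since $m\le n^2$, we have $k\le n^2$. Let $K$ be the identity on $k$ points, with both groups uniform.

Apply Lemma 11(a) with $\varepsilon=(k/(120n^2))^{1/4}\le\frac13$. Every $\frac1{10}$-sound protocol has $p(\hat\varepsilon>\varepsilon)>\frac13$, so
$$\mathbb E\hat\varepsilon\ge\frac\varepsilon3\ge\frac\lambda{10}\cdot\frac{\sqrt m}n .$$
On the other hand, $U_m\le\sqrt{k/m}=\lambda^2\sqrt m/n$. Finally, $\lambda/10-2\lambda^2\ge\lambda/20\ge1/1600$. ∎

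### Proof of Theorem 5

We first show that
$$\beta(\Lambda)-m/\Lambda\ \le\ U_m\ \le\ 2\beta(\Lambda)+\sqrt{\Lambda/m}. \tag{10}$$
Let $E_x=\{z:K(z|x)>\Lambda q_0(z)\}$. This set has $q_0$-probability at most $1/\Lambda$.

For the lower bound, let $s$ attain the maximum in $\beta$. Accept $z$ if it lies in $E_x$ for one of the $m$ sampled records $x$ of group $s$. Under $\hat P^m$, the expected acceptance rate is at least $\beta(\Lambda)$ in group $s$. By independence, it is at most $m/\Lambda$ in the other group.

For the upper bound, split $K(\cdot|x)$ into its parts on and off $E_x$, and consider the expected $L^1$ distance between one group's empirical output density and $q_0$. The first part contributes at most $2\beta(\Lambda)$. The second part has second moment at most $\Lambda q_0(z)^2$ at each $z$, so it contributes at most $\sqrt{\Lambda/m}$. The triangle inequality gives (10).

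Now take $m=\lceil n\sqrt\Lambda\rceil$ in Theorem 1, and in Theorem 2 with $\alpha=1$. ∎

### Proof of Theorem 6

Fix $s$, and accept $z$ if it lies within distance $r$ of one of the $m$ sampled records of group $s$. Under $\hat P^m$, the expected acceptance rate in group $s$ is at least $p(d(X,X_f)\le r\mid S=s)$. The output for the other group is independent of those records, so its expected acceptance rate is at most $m\,\omega(r)$. By Theorem 1,
$$p(d(X,X_f)\le r\mid S=s)\le U_m+m\,\omega(r)\le\varepsilon^*_{n,\delta}+\delta+n^2/m+m\,\omega(r).$$
Take $m=\lceil n/\sqrt{\omega(r)}\rceil$, or let $m\to\infty$ if $\omega(r)=0$. Then average over $s$. ∎

### Proof of Theorem 7

Put $x=n\varepsilon^2$.

**Lower bounds.** Let both groups be uniform on the cube. The identity is then exactly fair and has no reconstruction error. Split the cube into $k=g^D$ subcubes of side $1/g$, with $g$ even.

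The point $X$ lies within $1/(400Dg)$ of the boundary of its subcube with probability at most $1/200$. Suppose $\mathbb E\|X-X_f\|_2\le1/(80000Dg)$. By Markov's inequality, $X_f$ then lies in the same subcube as $X$ with probability at least $0.99$.

Take the least even $g$ with $g^D\ge120x^2$ for parity, or with $g^D\ge72x/\ln x$ for disparate impact. By Lemma 11, every representation for which level $\varepsilon$ is provable has reconstruction error greater than $1/(80000Dg)$. This gives both lower bounds.

**Upper bounds.** Fix a law of $(X,S)$ and any exactly fair representation $Z$ with values in the cube. We first reduce $Z$ to $k$ equally likely values.

The Hilbert curve is a surjection $\Gamma:[0,1]\to[0,1]^D$ with $\|\Gamma(a)-\Gamma(b)\|_2\le C_D|a-b|^{1/D}$. Divide the variable $\min\Gamma^{-1}(Z)$ into $k$ consecutive quantile classes, breaking ties with independent randomness. Each class has probability $1/k$ in both groups. The classes lie in intervals whose lengths $\lambda_j$ sum to at most 1.

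Replace $Z$ by a fixed point in the image of its interval. By concavity, the reconstruction error grows by at most
$$\frac{C_D}k\sum_j\lambda_j^{1/D}\le C_D\,k^{-1/D}.$$
An arbitrarily small perturbation makes the $k$ output points distinct.

*Parity.* This representation has $\beta(k)=0$. Take $k=\lfloor cx^2\rfloor$ for a small absolute constant $c$. Theorem 5 gives a $\frac1{10}$-sound protocol with $\mathbb E\hat\varepsilon\le\varepsilon/3$. By Markov's inequality, parity $\varepsilon$ is provable.

*Disparate impact.* Take $k=\lfloor cx/\ln x\rfloor$. The regulator passes its records through the representation. It outputs $\varepsilon$ if all $2k$ observed frequencies lie in $[(1-\varepsilon/4)/k,\,(1+\varepsilon/4)/k]$, and outputs 1 otherwise.

Under the given law, Chernoff's bound shows that the check fails with probability at most $4k\,e^{-c'x/k}$, for an absolute $c'>0$. This is at most $\frac13$ when $c$ is small.

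Now consider any distribution with $DI>\varepsilon$. Since $(1-\varepsilon/2)/(1+\varepsilon/2)\ge1-\varepsilon$, one of its $2k$ output probabilities lies outside $[(1-\varepsilon/2)/k,\,(1+\varepsilon/2)/k]$. The corresponding frequency passes the check with probability at most $e^{-c'x/k}\le\frac1{10}$. So the protocol is sound.

If either choice gives $k\le1$, then $x$ is bounded by a constant. A constant representation, which is fair under every distribution, then attains the stated order. ∎
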